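\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=(\alph*)}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}

\title{Asymptotic Convertibility of Non-Ergodic Translation-Invariant
Spin States by Coherence-Assisted Thermal Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when one translation-invariant state of a quantum spin system on
$\mathbb Z^d$ can be asymptotically converted into another by thermal operations
assisted by a sublinear amount of coherence. Neither state has to be ergodic. The
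interaction is translation invariant and absolutely summable, and mean-field terms
may be added. The deciding object is the probability law of the free energy density
over the ergodic components of a state. Conversion at a fixed work rate $w$ is
possible if and only if the initial law, shifted by $w$, stochastically dominates
the final law. In general, the smallest asymptotic error in trace distance equals
the one-sided Kolmogorov distance between these two laws. For ergodic states and
finite-range interactions this reduces to the reversibility theorem of Sagawa
\emph{et al.} The proof combines one-shot conversion bounds, whose constants depend
neither on the dimension nor on the Hamiltonian, with a quantum Stein's lemma for
translation-invariant states. We also construct one sequence of operations that
converts every translation-invariant state into a prescribed one. Its work cost may
fluctuate, and its mean cost per site tends to the difference of the
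Kullback--Leibler divergence rates, which is optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

In equilibrium thermodynamics a single function decides which changes of state are
possible~\cite{LY}. The resource theory of thermal operations~\cite{Janzing,HO} asks
the same question for arbitrary quantum states. For many independent and identically
distributed (i.i.d.) copies, and with a small source of coherence, the answer is
again a single function: the Kullback--Leibler (KL) divergence from the Gibbs
state~\cite{BHORS}.

Sagawa, Faist, Kato, Matsumoto, Nagaoka and Brand\~ao~\cite{Sagawa,Faist} extended
this to interacting spin systems. For a finite-range translation-invariant
Hamiltonian, they proved that any two \emph{ergodic} states are reversibly
interconvertible with sublinear coherence, at a work rate equal to the difference of
their KL divergence rates. Ergodicity excludes statistical mixtures of phases, and
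preparations in which a macroscopic parameter varies from run to run. For a finite
mixture of ergodic states, the same authors computed the min and max divergence
rates, and so decided whether the mixture can be reversibly converted to the thermal
state. They left open the case of infinite or continuous mixtures, and asked which
states are reversibly convertible into each other without being so to the thermal
state. Even for two finite mixtures, their results do not determine the work cost of
conversion.

Related work covers other aspects of the problem. Bjelakovi\'c \emph{et
al.}~\cite{BDKSSS} proved a Stein's lemma for non-ergodic states of a chain against
suitably mixing reference states. It identifies the smallest relative entropy rate
among the components. In the i.i.d.\ setting, conversion has been analyzed beyond
first order~\cite{LCRTK} and without external coherence~\cite{YS,Decoupling,Rates},
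and there are protocols that need no description of the input~\cite{WT,BW}. Mori,
Watanabe and Takagi~\cite{MWT} recently obtained such a protocol for extracting work
from Gibbs states of a chain, given bounds on the range and strength of the
interaction. It is Gibbs preserving, and is shown to be a thermal operation when the
Hamiltonian is noninteracting. They ask about other inputs and about conversion into
correlated targets.

In this work we remove the ergodicity assumption from both states and solve the
resulting conversion problem, in the operational model of Ref.~\cite{Sagawa}.

\paragraph{Main result.}
Consider a translation-invariant, absolutely summable interaction on $\mathbb Z^d$,
possibly with mean-field terms, and measure energies in units of $k_BT$. Every
translation-invariant state $\rho$ is a unique average of ergodic states $\psi$. Each
$\psi$ has a free energy density $f(\psi)$, its energy density minus its entropy
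density. Let $\nu$ be the law of $f(\psi)$, and let $\nu'$ be the corresponding law
for a second translation-invariant state $\rho'$. On a cube of $n$ sites we allow
work $nw+o(n)$ and a coherence source of energy range $o(n)$. We prove that the
smallest asymptotic error of the conversion $\rho\to\rho'$ is
\begin{equation}\label{eq:main}
 \Err_\infty(w)=\sup_{x\in\mathbb R}\bigl[\nu'((x+w,\infty))-\nu((x,\infty))\bigr]
\end{equation}
(Theorem~\ref{thm:main}). Conversion is therefore governed by stochastic dominance.
Two states are reversibly interconvertible exactly when their laws are translates of
each other. This answers both questions above for translation-invariant states. The
theorem of Ref.~\cite{Sagawa} is the case of two point masses.

If the work may fluctuate, the KL divergence rate remains a potential for all
translation-invariant states, and the input need not be known. For each
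translation-invariant target we construct one sequence of assisted thermal operations
that prepares it from every translation-invariant input at the optimal mean work rate
(Theorem~\ref{thm:universal}). When input and target are ergodic, the work per site
is asymptotically sharp.

The proof has two steps. First, we attach a real random variable to any state and
Hamiltonian, and bound the one-shot conversion error above and below by comparing the
two variables (Theorems~\ref{thm:oneshot} and~\ref{thm:asymptotic}). The upper bound
has one extra term, which measures how fast the target evolves in time. Second, we
show that for a translation-invariant state this variable, divided by $n$, converges
in law to $\nu$, and that the extra term vanishes (Theorem~\ref{thm:stein}). The
energy of such a state can fluctuate macroscopically, but the state has no coherence
between macroscopically different energies.

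Several ingredients come from earlier work. The random variable is the log-likelihood
ratio of Nussbaum and Szko{\l}a~\cite{NS}, whose role in asymmetric hypothesis
testing was established in Refs.~\cite{TH,Li}. Lemmas~\ref{lem:test}
and~\ref{lem:converse} are variants of Li's bounds~\cite{Li}. Altu\u{g} and
Wagner~\cite{AW} compared whole information spectra~\cite{Han} in classical source
simulation. For states diagonal in energy, one-shot conversion is described by
thermomajorization and its approximate forms~\cite{HO,Renes}. Rounding the
Hamiltonian with a coherence source follows Refs.~\cite{Aberg,Sagawa}. Our universal
tests use the idea of Ref.~\cite{BDKSSS}, where universal typical
subspaces~\cite{KY} are combined with spectral projectors of the reference state.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} defines the free energy spectrum and relates it to
hypothesis tests. Section~\ref{sec:TO} treats conversion for general states.
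Section~\ref{sec:lattice} treats spin systems and proves the main result.
Section~\ref{sec:discussion} discusses what remains open. The appendix contains two
elementary facts about distribution functions.

\section{Preliminaries}\label{sec:prelim}

The inverse temperature of the bath is $1$. Systems are finite dimensional, except
for the coherence source. We write $\{A>a\}$ for a spectral projector of $A$, and
$\|\cdot\|_p$ for the Schatten norms. For a system with Hamiltonian $H$ we put
$\rho(t)=e^{-itH}\rho e^{itH}$. A \emph{test} is an operator $0\le T\le I$. Errors
are measured by the generalized trace distance between subnormalized states,
\[
 D(\sigma,\sigma')=\tfrac12\|\sigma-\sigma'\|_1+\tfrac12|\tr(\sigma-\sigma')|
 =\max_{0\le T\le I}|\tr T(\sigma-\sigma')| .
\]
Any loss of trace thus counts as error.

\subsection{Entropy, divergence and the free energy spectrum}

Let $S_1(\rho)=-\tr\rho\ln\rho$ and $S_1(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$.
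Then $S_1(\rho\|e^{-H})=\tr\rho H-S_1(\rho)$ is the free energy. For $0<\xi<1$ the
hypothesis testing divergence is
\[
 S_{\rm H}^\xi(\rho\|\sigma)=-\ln\bigl(\xi^{-1}\min\{\tr T\sigma:\ 0\le T\le I,\
 \tr T\rho\ge\xi\}\bigr).
\]

\begin{definition}[Free energy spectrum]
Let $\rho=\sum_ip_i\proj i$, with $p_i>0$, and $H=\sum_EEP_E$ be spectral
decompositions. Draw $(i,E)$ with probability $p_i\bra iP_E\ket i$. The free energy
spectrum of $(\rho,H)$ is the random variable $X=E+\ln p_i$.
\end{definition}

The law of $X$ does not depend on the choice of eigenbasis. The index $i$ has law
$(p_i)$, and $E$ has the law of an energy measurement in $\rho$. Hence
$\mathbb EX=S_1(\rho\|e^{-H})$. The operators $M_{E,i}=P_E\proj i$ are orthogonal in
the Hilbert--Schmidt inner product, and $\rho^{1/2}=\sum\sqrt{p_i}M_{E,i}$. For any
function $h$ we have
\begin{equation}\label{eq:HS}
 \Bigl\|\sum_{E,i}h(E+\ln p_i)\sqrt{p_i}\,M_{E,i}\Bigr\|_2^2=\mathbb E|h(X)|^2 .
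\end{equation}

We compare two real random variables by the one-sided Kolmogorov distance
\[
 \Delta_w(X,X')=\sup_{x\in\mathbb R}\bigl(\Pr[X'>x+w]-\Pr[X>x]\bigr)\in[0,1].
\]
It is nonincreasing in $w$. We also write $\Delta_w(\nu,\nu')$ in terms of the laws.
The upper quantile function of $X$ is $Q(u)=\min\{x:\Pr[X>x]\le u\}$ for $0<u<1$, so
that
\begin{equation}\label{eq:quantile}
 Q(u)\le x\iff\Pr[X>x]\le u .
\end{equation}
For $0<\eps<1$ and $\delta>0$ we abbreviate
\[
 c_\eps=2+2\ln(1/\eps),\qquad g_\delta=2\delta+\ln(1+1/\delta).
\]

\subsection{Hypothesis tests}

The first lemma constructs tests that commute with a rounded Hamiltonian. They are
built from a state $\tau$, which may differ from the state being tested.

\begin{lemma}\label{lem:test}
Let $\delta>0$, let $\bar H=\delta\lceil H/\delta\rceil=\sum_kk\delta\bar P_k$, and
let $\tau=\sum_it_i\proj i$, with $t_i>0$, be the spectral decomposition of a state.
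Let $T_x$ project onto the span of the vectors $\bar P_k\ket i$ with
$k\delta+\ln t_i>x$. Then $T_x$ commutes with $\bar H$, is nonincreasing in $x$, and
has the following properties.
\begin{enumerate}
\item $\tr T_xe^{-\bar H}\le(1+1/\delta)e^{-x}$ and
 $\tr T_xe^{-H}\le e^\delta(1+1/\delta)e^{-x}$. For $\delta=1$ the latter bound is at
 most $e^{2-x}$.
\item If $\tau=\rho$, then $\tr\rho T_x\ge\Pr[X>x]$.
\item For any state $\rho$ and any real $y,z$ with $y-z\ge x$,
 \[
 \sqrt{\tr\rho(I-T_x)}\le\sqrt{\tr\rho\{H\le y\}}+\sqrt{\tr\rho\{\tau<e^{-z}\}} .
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
The spanning vectors are eigenvectors of $\bar H$ or zero, and their set shrinks as
$x$ grows. Counting them in each eigenspace and summing a geometric series gives
\[
 \tr T_xe^{-\bar H}\le\sum_i\ \sum_{k:\,k\delta>x-\ln t_i}e^{-k\delta}
 \le\sum_i\frac{t_ie^{-x}}{1-e^{-\delta}}\le(1+1/\delta)e^{-x}.
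\]
Since $e^{-H}\le e^\delta e^{-\bar H}$, this proves (a).

For (b), the vector $\{\bar H>x-\ln p_i\}\ket i$ lies in the range of $T_x$.
Therefore
\[
 \|(I-T_x)\ket i\|^2\le\bra i\{\bar H\le x-\ln p_i\}\ket i
 \le\bra i\{H\le x-\ln p_i\}\ket i .
\]
Multiply by $p_i$ and sum over $i$.

For (c), put $A=\{\bar H>y\}$ and $R=\{\tau\ge e^{-z}\}$. Then $(I-T_x)AR=0$, so
\[
 \|(I-T_x)\rho^{1/2}\|_2\le\|(I-AR)\rho^{1/2}\|_2
 \le\|(I-A)\rho^{1/2}\|_2+\|(I-R)\rho^{1/2}\|_2 .
\]
Finally, $I-A\le\{H\le y\}$.
\end{proof}

\begin{lemma}\label{lem:converse}
For every test $T$ and every $x$,
\[
 \tr\rho T\le\Pr[X>x]+2\sqrt{e^x\tr Te^{-H}} .
\]
\end{lemma}

\begin{proof}
Put $u=E+\ln p_i-x$ and $Y=\sum\min(1,e^{-u})\sqrt{p_i}M_{E,i}$. By \eqref{eq:HS},
$\|\rho^{1/2}-Y\|_2^2\le\Pr[X>x]$. Moreover $Y=e^{x/2}e^{-H/2}N$, where
\[
 N=\sum_{E,i}e^{-|u|/2}M_{E,i}
 =\int_{\mathbb R}e^{-itx}e^{itH}\rho^{it}\,\frac{dt}{2\pi(t^2+1/4)}
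\]
and $\rho^{it}$ vanishes on the kernel of $\rho$. The integral is an average of
contractions, so $YY^\dagger\le e^xe^{-H}$. The triangle inequality for
$\|T^{1/2}\,\cdot\,\|_2$ now gives
\[
 \sqrt{\tr\rho T}\le\sqrt{\Pr[X>x]}+\sqrt{e^x\tr Te^{-H}} .
\]
The claim follows because $\alpha^2-\beta^2\le2(\alpha-\beta)$ for
$0\le\beta\le\alpha\le1$.
\end{proof}

The two lemmas imply, for $0\le\xi'<\xi<1$,
\begin{equation}\label{eq:SH}
\begin{aligned}
 \Pr[X>x]\ge\xi\ &\Longrightarrow\ S_{\rm H}^\xi(\rho\|e^{-H})\ge x-2+\ln\xi,\\
 \Pr[X>x]\le\xi'\ &\Longrightarrow\
 S_{\rm H}^\xi(\rho\|e^{-H})\le x+2\ln\tfrac2{\xi-\xi'} .
\end{aligned}
\end{equation}
They also give a data processing inequality for the whole spectrum.

\begin{lemma}\label{lem:dpi}
Let $X,X'$ be the spectra of $(\rho,H)$ and $(\rho',H')$. Let $\Phi$ be completely
positive and trace nonincreasing, with $\Phi(e^{-H})\le e^ve^{-H'}$. Then
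\[
 \Delta_{v+c_\eps}(X,X')\le D(\Phi(\rho),\rho')+2\eps .
\]
\end{lemma}

\begin{proof}
Fix $x$. Let $T'$ be the test of Lemma~\ref{lem:test} for $H'$, with $\tau=\rho'$,
$\delta=1$ and threshold $x+v+c_\eps$. The test $T=\Phi^\dagger(T')$ satisfies
$\tr Te^{-H}\le e^v\tr T'e^{-H'}\le\eps^2e^{-x}$. Hence
\[
 \Pr[X'>x+v+c_\eps]\le\tr\rho'T'\le\tr\rho T+D(\Phi(\rho),\rho'),
\]
and $\tr\rho T\le\Pr[X>x]+2\eps$ by Lemma~\ref{lem:converse}.
\end{proof}

\section{Optimal error of state conversion by thermal operations}\label{sec:TO}

No lattice structure is used in this section.

\subsection{Thermodynamic operations}

We use the work/coherence-assisted thermal operations of Ref.~\cite{Sagawa}.

\begin{definition}[$(w,\eta)$-operation]\label{def:op}
A $(w,\eta)$-operation from a system $(S,H)$ to a system $(S',H')$ is a map
\[
 \Phi(\sigma)=\bra{E',\zeta'}\tr_B\bigl[V(\sigma\otimes\proj{E,\zeta}\otimes\gamma_B)
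 V^\dagger\bigr]\ket{E',\zeta'},
\]
or a limit of such maps, with the following data.
\begin{enumerate}
\item $\gamma_B$ is the Gibbs state of a finite bath $B$.
\item $\ket E,\ket{E'}$ are energy eigenstates of batteries $W,W'$, with $E-E'\le w$.
\item $\ket\zeta,\ket{\zeta'}$ are pure states of coherence sources $C,C'$, with
 $\|H_C\|_\infty,\|H_{C'}\|_\infty\le\eta$.
\item $V:SWCB\to S'W'C'B$ is a partial isometry with $VH_{\rm tot}=H'_{\rm tot}V$,
 where each total Hamiltonian is the sum of those of the four factors.
\end{enumerate}
The conversion error $\Err(w,\eta)$ of $\rho\to\rho'$ is the infimum of
$D(\Phi(\rho),\rho')$ over all $(w,\eta)$-operations.
\end{definition}

Ref.~\cite{Sagawa} takes $E-E'=w$ and shows in its Appendix~B that surplus work can
be discarded, so the inequality in (b) changes nothing.

\begin{lemma}\label{lem:props}
Every $(w,\eta)$-operation satisfies, for all states $\sigma$ and all real $t$,
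\begin{gather}
 \Phi(e^{-H})\le e^{w+2\eta}e^{-H'},\label{eq:gibbs}\\
 \|\Phi(\sigma)(t)-\Phi(\sigma(t))\|_1\le4\eta|t| .\label{eq:cov}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:gibbs}, combine $\proj{E,\zeta}\le e^{E+\eta}e^{-H_W-H_C}$ with
$Ve^{-H_{\rm tot}}V^\dagger\le e^{-H'_{\rm tot}}$ and
$\bra{\zeta'}e^{-H_{C'}}\ket{\zeta'}\le e^\eta$. For \eqref{eq:cov}, energy
conservation shows that $\Phi(\sigma)(t)$ is obtained from $\Phi(\sigma(t))$ by
replacing $\ket\zeta$ and $\ket{\zeta'}$ with their time evolutions. Each vector
occurs twice and moves by at most $\eta|t|$. Both bounds pass to limits.
\end{proof}

Now consider sequences $(\rho_n,H_n)$ and $(\rho_n',H_n')$, with spectra $X_n,X_n'$
and conversion errors $\Err_n$.

\begin{definition}[Asymptotic conversion]
The asymptotic error $\Err_\infty(w)$ is the infimum of
$\limsup_n\Err_n(w_n,\eta_n)$ over all sequences with $w_n/n\to w$ and
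$\eta_n/n\to0$. The conversion is possible at work rate $w$ if
$\Err_n(w_n,\eta_n)\to0$ for some such sequences.
\end{definition}

\begin{definition}[Order of coherence]
A scale is a sequence $0<\alpha_n\le n$ with $|\ln\alpha_n|=o(n)$. The sequence
$(\rho_n,H_n)$ has coherence $o(\alpha_n)$ if $D(\rho_n(t/\alpha_n),\rho_n)\to0$ for
every real $t$.
\end{definition}

The corresponding one-shot quantity is
\[
 \chi_\rho(\delta)=\int_{\mathbb R}D(\rho(t/\delta),\rho)\,\phi(t)\,dt,
 \qquad\phi(t)=\frac{1-\cos t}{\pi t^2}.
\]
Here $\phi$ is the Fej\'er probability density, whose Fourier transform is
$\max(1-|y|,0)$.

\subsection{One-shot and asymptotic conversion theorems}

We state both theorems here and prove them in the next subsection.

\begin{theorem}\label{thm:oneshot}
Let $(\rho,H)$ and $(\rho',H')$ be arbitrary, with spectra $X,X'$. For all
$w\in\mathbb R$, $\eta\ge0$, $\delta>0$ and $0<\eps<1$,
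\begin{align}
 \Err(w,\eta)&\ge\Delta_{w+2\eta+c_\eps}(X,X')-2\eps,\label{eq:lower}\\
 \Err(w+2c_\eps+g_\delta,\ 2\delta/\eps)
 &\le\Delta_w(X,X')+6\eps+2\sqrt{\chi_{\rho'}(\delta)} .\label{eq:upper}
\end{align}
\end{theorem}

The one-shot theorem of Ref.~\cite{Sagawa} assumes that the min and max divergences
are close, and its overheads depend on the spectral range of the Hamiltonian.
Theorem~\ref{thm:oneshot} has neither restriction.

\begin{theorem}\label{thm:asymptotic}
Suppose that $X_n/n$ and $X_n'/n$ converge in law to probability measures $\nu,\nu'$
on $\mathbb R$. Let $w\in\mathbb R$ and let $\alpha_n$ be a scale.
\begin{enumerate}
\item If $w_n/n\to w$ and $\eta_n=o(n)$, then
 $\liminf_n\Err_n(w_n,\eta_n)\ge\Delta_w(\nu,\nu')$.
\item If the target has coherence $o(\alpha_n)$, there are sequences with $w_n/n\to w$
 and $\eta_n=o(\alpha_n)$ such that $\Err_n(w_n,\eta_n)\to\Delta_w(\nu,\nu')$.
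\item If the input has coherence $o(\alpha_n)$, and $\Err_n(w_n,\eta_n)\to0$ for some
 $w_n$ and some $\eta_n=o(\alpha_n)$, then the target has coherence $o(\alpha_n)$.
\end{enumerate}
\end{theorem}

For an input of coherence $o(\alpha_n)$ this is a complete criterion. Conversion at
rate $w$ with a source of range $o(\alpha_n)$ is possible exactly when
$\Delta_w(\nu,\nu')=0$ and the target has coherence $o(\alpha_n)$.

The asymptotic theorem of Ref.~\cite{Sagawa} assumes that the upper and lower spectral
divergence rates coincide. For a finite common value, \eqref{eq:SH} shows that this
means convergence of $X_n/n$ to a constant. The coherence is then $o(n)$ by
Lemma~\ref{lem:sharp} below, so Theorem~\ref{thm:asymptotic} contains that case.

\subsection{Proof of Theorems~\ref{thm:oneshot} and~\ref{thm:asymptotic}}

\subsubsection{Classical processes between rounded Hamiltonians}

Call $\bar H$ a \emph{$\delta$-rounding} of $H$ if it commutes with $H$, has spectrum
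in $\delta\mathbb Z$, and satisfies $\|\bar H-H\|_\infty\le\delta$. The next lemma
combines the bath construction of Refs.~\cite{Janzing,HO} with the change of
Hamiltonian of Refs.~\cite{Aberg,Sagawa}. The bases in it need not diagonalize $H$
and $H'$.

\begin{lemma}\label{lem:implement}
Let $\bar H=\sum_aE_a\proj a$ and $\bar H'=\sum_bE_b'\proj b$ be $\delta$-roundings of
$H$ and $H'$, written in orthonormal eigenbases. Suppose that $K(b|a)\ge0$ and
\[
 \sum_bK(b|a)\le1\quad\text{for all }a,\qquad
 \sum_aK(b|a)e^{-E_a}\le e^{v-E_b'}\quad\text{for all }b .
\]
Put $\mathcal K(\sigma)=\sum_{a,b}K(b|a)\bra a\sigma\ket a\proj b$. Then for
$0<\eps<1$ the map $(1-\eps)^2\mathcal K$ is a $(v+\delta,2\delta/\eps)$-operation
from $(S,H)$ to $(S',H')$.
\end{lemma}

\begin{proof}
We compose energy-conserving isometries that act on separate ancillas.

\emph{Changing the Hamiltonian.} Let $\eta_0=\delta/\eps$. Take
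$C=L^2[-\eta_0+\delta,\eta_0-\delta]$ and $C'=L^2[-\eta_0,\eta_0]$, each with
multiplication by the coordinate as Hamiltonian. Let $\zeta,\zeta'$ be the normalized
constant functions. For $|y|\le\delta$, translation by $y$ is an isometry
$U(y):C\to C'$ with
\[
 H_{C'}U(y)=U(y)(H_C+y),\qquad\bra{\zeta'}U(y)\ket\zeta=\sqrt{1-\eps} .
\]
Let $H-\bar H=\sum_jy_jR_j$ be the spectral decomposition. The isometry
$\sum_jR_j\otimes U(y_j)$ intertwines $H+H_C$ with $\bar H+H_{C'}$. It implements
$(1-\eps)$ times the identity map and replaces $H$ by $\bar H$. At the end of the
protocol a second source replaces $\bar H'$ by $H'$ in the same way. The two sources
together have a Hamiltonian of norm at most $2\delta/\eps$.

\emph{Dephasing.} Before and after the next step we dephase in the bases $\ket a$ and
$\ket b$. This is done by applying controlled phases to a maximally mixed bath with
zero Hamiltonian, which conserves the rounded energy.

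\emph{The transition.} Choose $v'\in\delta\mathbb Z\cap[v,v+\delta)$ and let the
battery go from energy $v'$ to energy $0$. The bath has levels $m\delta$ for
$0\le m\le M$, with degeneracies $\lceil Ne^{m\delta}\rceil$. For each triple
$(a,b,m)$ put $m'=m+(E_a+v'-E_b')/\delta$. If $0\le m'\le M$, select
$\lfloor K(b|a)Ne^{m\delta}\rfloor$ basis vectors with system state $a$ and bath level
$m$. The selections for different $b$ can be made disjoint. The number of vectors
selected for a given pair $(b,m')$ is at most
\[
 Ne^{m'\delta+E_b'-v'}\sum_aK(b|a)e^{-E_a}\le Ne^{m'\delta}.
\]
We can therefore send them to distinct basis vectors with system state $b$ and bath
level $m'$. Send each unselected vector to a fixed eigenstate of system and bath,
tensored with its own additional battery level. Choose the energy of that level so
that total energy is conserved. This defines an isometry, and the additional levels do
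not contribute to $\Phi$.

As $N\to\infty$, the probability of $a\to b$ tends to $K(b|a)$ times the fraction of
levels $m$ for which $0\le m'\le M$. This fraction tends to $1$ as $M\to\infty$.
\end{proof}

\subsubsection{Slowly evolving states are almost block diagonal}

\begin{lemma}\label{lem:block}
For any $(\rho,H)$ and $\delta>0$ there are a $\delta$-rounding $\bar H$ and a state
$\bar\rho$ commuting with $\bar H$ such that
$D(\bar\rho,\rho)\le\sqrt{\chi_\rho(\delta)}$.
\end{lemma}

\begin{proof}
For $0\le u<\delta$, let $\mathcal P_u$ be the pinching onto the eigenspaces of the
rounding $\bar H_u=\delta\lceil(H-u)/\delta\rceil$. For uniformly random $u$, two
energies $E,E'$ are rounded differently with probability $\min(1,|E-E'|/\delta)$. Thus
\begin{align*}
 \frac1\delta\int_0^\delta\|\rho^{1/2}-\mathcal P_u(\rho^{1/2})\|_2^2\,du
 &=\sum_{E,E'}\min\Bigl(1,\frac{|E-E'|}\delta\Bigr)\|P_E\rho^{1/2}P_{E'}\|_2^2\\
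 &=\int\tfrac12\|\rho(t/\delta)^{1/2}-\rho^{1/2}\|_2^2\,\phi(t)\,dt
 \ \le\ \chi_\rho(\delta).
\end{align*}
The last step is the Powers--St{\o}rmer inequality
$\|\sigma^{1/2}-\rho^{1/2}\|_2^2\le\|\sigma-\rho\|_1$~\cite{PS}. So for some $u$ the
positive operator $A=\mathcal P_u(\rho^{1/2})\neq0$ satisfies
$1-\|A\|_2^2\le\chi_\rho(\delta)$. Put $\bar\rho=A^2/\|A\|_2^2$. As Hilbert--Schmidt
vectors, $\rho^{1/2}$ and $A/\|A\|_2$ purify $\rho$ and $\bar\rho$, and their overlap
is $\|A\|_2$. Hence $D(\bar\rho,\rho)\le(1-\|A\|_2^2)^{1/2}$.
\end{proof}

The following lemma is our version of the observation in Ref.~\cite{Sagawa} that
equipartition suppresses coherence.

\begin{lemma}\label{lem:sharp}
If $X_n/n$ converges in probability to a constant $x$, then $(\rho_n,H_n)$ has
coherence $o(n)$.
\end{lemma}

\begin{proof}
Put $A=e^{itx}e^{-itH_n/n}\rho_n^{1/2-it/n}$. Then $AA^\dagger=\rho_n(t/n)$, so
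$D(\rho_n(t/n),\rho_n)\le\|A-\rho_n^{1/2}\|_2$. By \eqref{eq:HS}, the square of this
norm is $\mathbb E|e^{-it(X_n/n-x)}-1|^2$, which tends to zero.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:oneshot}}

\begin{proof}
The bound \eqref{eq:lower} follows from \eqref{eq:gibbs} and Lemma~\ref{lem:dpi}. To
prove \eqref{eq:upper}, we replace both states by classical ones and couple their
spectra. Write $\chi=\chi_{\rho'}(\delta)$.

\emph{The input.} Let $\bar H=\delta\lceil H/\delta\rceil$, and let
$\bar\rho=\sum_ar_a\proj a$ be the pinching of $\rho$ onto its eigenspaces, written in
a joint eigenbasis. Then $r_a=\bra a\rho\ket a$. The spectrum $\bar X$ of
$(\bar\rho,\bar H)$ takes the value $\bar X_a=E_a+\ln r_a$ with probability $r_a$. Put
$v_1=c_\eps+\ln(1+1/\delta)$. Take $T_x$ from Lemma~\ref{lem:test} with $\tau=\rho$,
and apply Lemma~\ref{lem:converse} to $(\bar\rho,\bar H)$:
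\[
 \Pr[X>x]\le\tr\rho T_x=\tr\bar\rho T_x\le\Pr[\bar X>x-v_1]+2\eps .
\]

\emph{The target.} Take $\bar H'$ and $\bar\rho'=\sum_bq_b\proj b$ from
Lemma~\ref{lem:block}, again in a joint eigenbasis. Their spectrum takes the value
$\bar X_b'=E_b'+\ln q_b$ with probability $q_b$. Put $v_2=c_\eps+\delta$.
Lemma~\ref{lem:dpi} for the identity map gives
\[
 \Pr[\bar X'>y+v_2]\le\Pr[X'>y]+\sqrt\chi+2\eps .
\]
With $v=w+v_1+v_2$, the two estimates yield
\[
 \theta:=\Delta_v(\bar X,\bar X')\le\Delta_w(X,X')+4\eps+\sqrt\chi .
\]

\emph{The process.} By Lemma~\ref{lem:coupling} in the appendix, there is a joint
distribution $\pi(a,b)$ with marginals $(r_a)$ and $(q_b)$ under which
$\bar X_b'\le\bar X_a+v$ with probability at least $1-\theta$. Put
$K(b|a)=\pi(a,b)/r_a$ for the pairs with $\pi(a,b)>0$ that satisfy this inequality,
and $K(b|a)=0$ otherwise. Then $\sum_bK(b|a)\le1$. Since
$e^{-E_a}/r_a=e^{-\bar X_a}$, we also have, whenever $q_b>0$,
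\[
 \sum_aK(b|a)e^{-E_a}\le\sum_a\pi(a,b)e^{v-\bar X_b'}=e^{v-E_b'} .
\]
By Lemma~\ref{lem:implement}, $\Phi=(1-\eps)^2\mathcal K$ is a
$(w+2c_\eps+g_\delta,2\delta/\eps)$-operation. Its output satisfies
$\Phi(\rho)\le\bar\rho'$ and $\tr\Phi(\rho)\ge1-2\eps-\theta$. Therefore
$D(\Phi(\rho),\rho')\le2\eps+\theta+\sqrt\chi$, which gives \eqref{eq:upper}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:asymptotic}}

\begin{proof}
Let $\lambda_n\to0$ be the sequence of Lemma~\ref{lem:levy} in the appendix.

(a) Fix $0<\eps<1$ and $\kappa>0$. For large $n$ we have
$w_n+2\eta_n+c_\eps\le n(w+\kappa)$ and $2\lambda_n\le\kappa$. By \eqref{eq:lower} and
Lemma~\ref{lem:levy},
$\liminf_n\Err_n(w_n,\eta_n)\ge\Delta_{w+2\kappa}(\nu,\nu')-2\eps$. Let
$\eps,\kappa\to0$ and use right continuity.

(b) For each fixed $\eps$, dominated convergence gives
$\chi_{\rho_n'}(\eps^2\alpha_n)\to0$. We may therefore let $\eps_n\to0$ so slowly that
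\begin{equation}\label{eq:choice}
 \eps_n\ge1/n,\qquad\delta_n:=\eps_n^2\alpha_n,\qquad\chi_{\rho_n'}(\delta_n)\to0 .
\end{equation}
Then $c_{\eps_n}$ and $g_{\delta_n}$ are $o(n)$, and
$\eta_n:=2\delta_n/\eps_n=o(\alpha_n)$. Put
$w_n=n(w+2\lambda_n)+2c_{\eps_n}+g_{\delta_n}$. By \eqref{eq:upper} and
Lemma~\ref{lem:levy}, $\limsup_n\Err_n(w_n,\eta_n)\le\Delta_w(\nu,\nu')$. Part (a)
gives the matching lower bound.

(c) Choose $(w_n,\eta_n)$-operations with $\|\Phi_n(\rho_n)-\rho_n'\|_1\to0$. By
\eqref{eq:cov} and contractivity,
\[
 \|\rho_n'(t/\alpha_n)-\rho_n'\|_1\le2\|\Phi_n(\rho_n)-\rho_n'\|_1
 +\frac{4\eta_n|t|}{\alpha_n}+\|\rho_n(t/\alpha_n)-\rho_n\|_1\to0 .\qedhere
\]
\end{proof}

\section{Convergence of the spectrum and convertibility for translation-invariant
states}\label{sec:lattice}

We now verify the hypotheses of Theorem~\ref{thm:asymptotic} for translation-invariant
states of a spin system and deduce the main result.

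\subsection{Formulation of states and Hamiltonians}

Each site of $\mathbb Z^d$ carries a copy of one finite-dimensional Hilbert space. For
a state $\rho$ of the infinite lattice, $\rho_n$ denotes its density operator on
$\Lambda=\{-\ell,\dots,\ell\}^d$, where $n=(2\ell+1)^d$. Limits are taken along these
$n$.

We use three standard facts~\cite{BR,Ruelle}. A translation-invariant state $\psi$ has
an entropy density $s(\psi)=\lim S_1(\psi_n)/n$. It is ergodic, meaning extremal among
translation-invariant states, exactly when the spatial average of every local
observable has asymptotically vanishing variance. Finally, every translation-invariant
$\rho$ has a unique decomposition $\rho=\int\psi\,\mu(d\psi)$, where $\mu$ is a Borel
probability measure on the ergodic states.

\begin{definition}[Self-averaging Hamiltonian]
A sequence of Hamiltonians $H_n$ on $\Lambda$ is self-averaging if
$\|H_n\|_\infty=O(n)$ and, for every ergodic $\psi$, there is a number $e(\psi)$ with
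$\tr\psi_n(H_n/n-e(\psi))^2\to0$.
\end{definition}

Finite-range translation-invariant Hamiltonians are self-averaging, since $H_n/n$ is a
spatial average up to a boundary term. The same holds for
$H_n=\sum_{Z\subset\Lambda}J(Z)$ whenever the interaction $J$ is translation invariant
and
\[
 \sum_{Z\ni0}\|J(Z)\|_\infty/|Z|<\infty .
\]
Indeed, dropping the terms of large diameter changes $H_n/n$ in norm by at most a tail
of this series. One may also add $n$ times a Hermitian polynomial in spatial averages
of on-site observables, as in mean-field models. This is because the property
$\|(A_n-a)\psi_n^{1/2}\|_2\to0$ passes to sums and products of bounded sequences.

\begin{definition}[Free energy law]
For a self-averaging Hamiltonian, put $f(\psi)=e(\psi)-s(\psi)$. The free energy law
$\nu$ of $\rho=\int\psi\,\mu(d\psi)$ is the law of $f$ under $\mu$. Its mean is
denoted by $F(\rho)$.
\end{definition}

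The function $f$ is bounded. It is Borel, being a pointwise limit of continuous
functions.

\subsection{Generalized Stein's lemma for translation-invariant states}

We use the following consequence of Theorem~2.1 of Ref.~\cite{BKSS}.

\begin{proposition}[Quantum Shannon--McMillan theorem]\label{prop:SM}
Let $\psi$ be ergodic, $s=s(\psi)$ and $\kappa>0$. There are projectors $\Pi_n$ with
$\tr\psi_n\Pi_n\to1$ such that $\Pi_n\psi_n\Pi_n\le e^{-n(s-\kappa)}\Pi_n$ and
$\tr\Pi_n\le e^{n(s+\kappa)}$ for large $n$.
\end{proposition}

A mixture may have uncountably many components, so we need tests that work for all of
them at once. List full-rank states $\sigma_1,\sigma_2,\dots$ on finite cubes, in such
a way that the list is dense in the states on each cube size. Fill $\Lambda$ with a
maximal grid of disjoint translates of the cube of $\sigma_j$. Let $\sigma_{j,n}$ be
the product of copies of $\sigma_j$ on these translates and the maximally mixed state
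on the remaining sites. For fixed $j$ there are $o(n)$ remaining sites. Define
\[
 \tau_n=\sum_{j\ge1}2^{-j}\sigma_{j,n}.
\]
Given $\delta_n>0$, let $T_{n,x}$ be the projectors of Lemma~\ref{lem:test} for
$H_n$, $\tau_n$ and $\delta_n$.

\begin{lemma}\label{lem:ergodic}
Let $H_n$ be self-averaging and let $\psi$ be ergodic.
\begin{enumerate}
\item The spectrum of $(\psi_n,H_n)$, divided by $n$, converges in probability to
 $f(\psi)$.
\item If $x>f(\psi)$ and tests $T_n$ satisfy $\tr T_ne^{-H_n}\le e^{-nx+o(n)}$, then
 $\tr\psi_nT_n\to0$.
\item If $x<f(\psi)$, then $\tr\psi_nT_{n,nx}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s,\kappa,\Pi_n$ as in Proposition~\ref{prop:SM}. Any projectors $R_n$ of rank at
most $e^{n(s-2\kappa)}$ satisfy
\begin{equation}\label{eq:rank}
 \sqrt{\tr\psi_nR_n}\le\|R_n\Pi_n\psi_n^{1/2}\|_2+\|(I-\Pi_n)\psi_n^{1/2}\|_2\to0 .
\end{equation}

(a) Equation \eqref{eq:rank} applies to $\{\psi_n>e^{-n(s-2\kappa)}\}$. On the other
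side,
\begin{equation}\label{eq:small}
 \tr\psi_n\{\psi_n<e^{-n(s+2\kappa)}\}\le e^{-n(s+2\kappa)}\tr\Pi_n
 +\tr\psi_n(I-\Pi_n)\to0 .
\end{equation}
So $-n^{-1}\ln p_i\to s$ in probability. Also $E/n\to e(\psi)$ in probability, by
self-averaging.

(b) Apply Lemma~\ref{lem:converse} at threshold $nx'$ with $f(\psi)<x'<x$, and use (a).

(c) Let $Z_n\ge0$ be the outcome of measuring $-n^{-1}\ln\tau_n$ in $\psi_n$. Operator
monotonicity gives $-\ln\tau_n\le j\ln2-\ln\sigma_{j,n}$. If $\sigma_j$ lives on the
cube $\Gamma$, translation invariance then implies
\[
 \limsup_n\mathbb EZ_n\le-|\Gamma|^{-1}\tr\psi_\Gamma\ln\sigma_j .
\]
By density, the infimum of the right side over the $\sigma_j$ on $\Gamma$ is
$S_1(\psi_\Gamma)/|\Gamma|$. Hence $\limsup_n\mathbb EZ_n\le s$.

Next, \eqref{eq:rank} applies to $\{\tau_n>e^{-n(s-2\kappa)}\}$ for every $\kappa>0$.
Since $Z_n\ge0$, this gives $\mathbb E\max(s-Z_n,0)\to0$. Together with the bound on
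the mean, we obtain $\mathbb E|Z_n-s|\to0$. Now choose $\kappa$ with
$x\le f(\psi)-2\kappa$, and apply Lemma~\ref{lem:test}(c) with $y=n(e(\psi)-\kappa)$
and $z=n(s+\kappa)$. Both terms on its right side tend to zero.
\end{proof}

Suppose that $g_{\delta_n}=o(n)$. By Lemma~\ref{lem:test}(a), part (b) above applies
to $T_{n,nx}$. Integrating (b) and (c) over $\mu$, we find for every
translation-invariant $\rho$ that
\begin{equation}\label{eq:universal}
 \tr\rho_nT_{n,nx}\to\nu((x,\infty))\qquad\text{whenever }\nu(\{x\})=0 .
\end{equation}

\begin{theorem}[Convergence of the free energy spectrum]\label{thm:stein}
Let $H_n$ be self-averaging. Let $\rho$ be translation invariant, with free energy law
$\nu$ and upper quantile function $Q$.
\begin{enumerate}
\item $X_n/n$ converges in law to $\nu$, and $S_1(\rho_n\|e^{-H_n})/n\to F(\rho)$.
\item $(\rho_n,H_n)$ has coherence $o(n)$.
\item $S_{\rm H}^\xi(\rho_n\|e^{-H_n})/n\to Q(\xi)$ at every continuity point $\xi$ of
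 $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $T_n$ be the test of Lemma~\ref{lem:test} with $\tau=\rho_n$, $\delta=1$ and
threshold $nx$. By Lemma~\ref{lem:ergodic}(b) and dominated convergence,
\[
 \limsup_n\Pr[X_n>nx]\le\limsup_n\int\tr\psi_nT_n\,\mu(d\psi)\le\nu([x,\infty)).
\]
For the other direction, take $\delta_n=1$ and $x'>x$ with $\nu(\{x'\})=0$.
Lemma~\ref{lem:converse} and \eqref{eq:universal} give
\[
 \Pr[X_n>nx]\ge\tr\rho_nT_{n,nx'}-2e^{1-n(x'-x)/2}\to\nu((x',\infty)).
\]
Letting $x'\downarrow x$ proves convergence in law. If $N_n=e^{O(n)}$ is the dimension
of the system, then
\begin{equation}\label{eq:UI}
 \Pr[-\ln p_i>\ln N_n+u]\le e^{-u}.
\end{equation}
So $X_n/n$ is uniformly integrable and its mean converges as well.

(b) By convexity, $D(\rho_n(t/n),\rho_n)\le\int D(\psi_n(t/n),\psi_n)\,\mu(d\psi)$.
The integrand is bounded, and it tends to zero by Lemmas~\ref{lem:ergodic}(a)
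and~\ref{lem:sharp}.

(c) If $x<Q(\xi)$, then $\nu((x,\infty))>\xi$. If $x>Q(\xi)$, continuity gives
$\xi'<\xi$ with $x>Q(\xi')$, so $\nu([x,\infty))\le\xi'$. Now use (a) and
\eqref{eq:SH}.
\end{proof}

\subsection{Complete characterization of convertibility}

The two spin systems below may have different Hamiltonians and different site
dimensions. Site dimension one with zero Hamiltonian gives the trivial system, which
stands for the thermal state as in Ref.~\cite{Sagawa}.

\begin{theorem}[Convertibility of translation-invariant states]\label{thm:main}
Let $H_n,H_n'$ be self-averaging. Let $\rho,\rho'$ be translation-invariant states on
$\mathbb Z^d$, with free energy laws $\nu,\nu'$ and upper quantile functions $Q,Q'$.
Then for every $w\in\mathbb R$,
\[
 \Err_\infty(w)=\Delta_w(\nu,\nu'),
\]
and this error is attained by a sequence of $(nw+o(n),o(n))$-operations. In
particular:
\begin{enumerate}
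\item $\rho\to\rho'$ is possible at work rate $w$ if and only if
 $w\ge\sup_{0<u<1}[Q'(u)-Q(u)]$.
\item $\rho\to\rho'$ is possible at rate $w$ and $\rho'\to\rho$ at rate $-w$ if and
 only if $\nu'$ is $\nu$ translated by $w$. In that case $w=F(\rho')-F(\rho)$.
\item $\rho$ is reversibly convertible to the trivial system if and only if almost all
 of its ergodic components have the same free energy density.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:stein}, parts (a) and (b) of Theorem~\ref{thm:asymptotic} apply
with $\alpha_n=n$. This proves the formula and its attainment. By \eqref{eq:quantile},
$\Delta_w(\nu,\nu')=0$ is equivalent to $Q'\le Q+w$ on $(0,1)$, which is (a). Applying
(a) in both directions gives the condition $Q'=Q+w$, which is (b). Part (c) is the
case where $\nu'$ is the point mass at $0$.
\end{proof}

The lower bound on the error used only \eqref{eq:gibbs}. Gibbs-preserving maps
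therefore have the same asymptotic error on translation-invariant states as assisted
thermal operations.

\subsection{A protocol that does not depend on the initial state}

To allow fluctuating work we add a \emph{ladder} $L_n$ to the output. This is a system
of dimension $e^{o(n)}$ with $\|H_{L_n}\|_\infty=O(n)$. We think of it as starting at
energy zero, so that $-H_{L_n}$ is the work spent. The dimension bound prevents it
from absorbing an extensive entropy.

\begin{theorem}[Universal conversion]\label{thm:universal}
Fix self-averaging $H_n,H_n'$ and a translation-invariant target $\rho'$. For a
translation-invariant input $\rho$, let $\mathsf f,\mathsf f'$ be independent random
variables with laws $\nu,\nu'$.
\begin{enumerate}
\item There are ladders $L_n$ and $(o(n),o(n))$-operations $\Phi_n:S\to S'L_n$, chosen
 independently of $\rho$, with the following property. For every translation-invariant
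 $\rho$, the output $\omega_n=\Phi_n(\rho_n)$ satisfies
 \begin{equation}\label{eq:output}
 D(\tr_{L_n}\omega_n,\rho_n')\to0,
 \end{equation}
 and the law of $-H_{L_n}/n$ in $\omega_n$ converges to that of
 $\mathsf f'-\mathsf f$. The mean work per site tends to $F(\rho')-F(\rho)$.
\item For any ladders and $(o(n),o(n))$-operations that achieve \eqref{eq:output} for
 a given $\rho$, we have $\liminf_n(-\tr\omega_nH_{L_n})/n\ge F(\rho')-F(\rho)$.
\item For every $w$ there are $(nw+o(n),o(n))$-operations $\Psi_n:S\to S'$, chosen
 independently of $\rho$, such that
 $\limsup_nD(\Psi_n(\rho_n),\rho_n')\le\Pr[\mathsf f'-\mathsf f\ge w]$ for every
 translation-invariant $\rho$.
\end{enumerate}
\end{theorem}

If $\nu$ or $\nu'$ is a point mass, then
$\Delta_w(\nu,\nu')=\Pr[\mathsf f'-\mathsf f>w]$. In that case (c) is optimal at every
$w$ that is not an atom of $\mathsf f'-\mathsf f$.

\begin{proof}
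(a) By Theorem~\ref{thm:stein}(b), we can choose $\eps_n$ and $\delta=\delta_n$ as in
\eqref{eq:choice} with $\alpha_n=n$. Take $\bar H_n'$ and
$\bar\rho_n'=\sum_bq_b\proj b$ from Lemma~\ref{lem:block}, so that
$D(\bar\rho_n',\rho_n')\to0$. For $q_b>0$ put $\bar X_b'=E_b'+\ln q_b$ and
$y_b=\delta\lceil\bar X_b'/\delta\rceil$. Apply Lemma~\ref{lem:dpi} to the identity
map in both directions between $(\rho_n',H_n')$ and $(\bar\rho_n',\bar H_n')$. With
Theorem~\ref{thm:stein}(a), this shows that the law of $y_b/n$ under $(q_b)$ converges
to $\nu'$.

Choose $R$ such that the free energy densities of all ergodic states, for both
Hamiltonians, lie in $[-R+1,R-1]$. Let $\mathcal G=\delta\mathbb Z\cap[-Rn,Rn]$. For
$x\in\mathcal G$ put $\Theta_x=T_{n,x}-T_{n,x+\delta}$. These are mutually orthogonal
projectors that commute with $\bar H_n=\delta\lceil H_n/\delta\rceil$. Their partial
sums telescope. By \eqref{eq:universal} and the monotonicity of $T_{n,x}$, the law of
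$x/n$ under the weights $\tr\rho_n\Theta_x$ converges to $\nu$, and its total mass
tends to $1$.

Give the ladder one level $\ket z$ of energy $z$ for each $z\in\mathcal G-\mathcal G$.
Its dimension is $O(n/\delta)=e^{o(n)}$. Define
\begin{equation}\label{eq:protocol}
 \mathcal K_n(\sigma)=\sum_{x\in\mathcal G}\ \sum_{b:\,y_b\in\mathcal G}
 q_b\tr[\Theta_x\sigma]\ \proj b\otimes\proj{x-y_b} .
\end{equation}
In a joint eigenbasis of $\bar H_n$ and the $\Theta_x$, this map has the form required
in Lemma~\ref{lem:implement}. The output $(b,z)$ is reached only from $x=z+y_b$. By
Lemma~\ref{lem:test}(a), the Gibbs weight it receives is at most
\[
 q_b\tr T_{n,z+y_b}e^{-\bar H_n}\le(1+1/\delta)\,q_be^{-z-y_b}
 \le(1+1/\delta)\,e^{-E_b'-z}.
\]
Since $\bar H_n'+H_{L_n}$ is a $\delta$-rounding of $H_n'+H_{L_n}$, the map
$\Phi_n=(1-\eps_n)^2\mathcal K_n$ is a $(g_\delta,2\delta/\eps_n)$-operation. Both
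parameters are $o(n)$, and nothing in the construction depends on $\rho$.

The operator $\tr_{L_n}\omega_n$ is at most $\bar\rho_n'$ and its trace tends to $1$,
which proves \eqref{eq:output}. The work is $y_b-x$, and the weights of $(x,b)$ form a
product. This gives the limit law. The mean converges because $(y_b-x)/n$ is bounded.

(b) Let $r=1-\tr\omega_n$, so that $r\to0$. Complete the operation to a channel by
putting the lost trace on an orthogonal flag. Data processing and \eqref{eq:gibbs}
give
\[
 S_1(\rho_n\|e^{-H_n})\ge S_1(\omega_n\|e^{-H_n'-H_{L_n}})-o(n)
 +r\ln\frac r{\tr e^{-H_n}} .
\]
The last term is $o(n)$. We also have
$S_1(\omega_n)\le S_1(\tr_{L_n}\omega_n)+\ln\dim L_n$, and the right side is
$S_1(\rho_n')+o(n)$ by Fannes' inequality. Likewise
$\tr\omega_nH_n'=\tr\rho_n'H_n'+o(n)$. Hence
\[
 -\tr\omega_nH_{L_n}\ge S_1(\rho_n'\|e^{-H_n'})-S_1(\rho_n\|e^{-H_n})-o(n),
\]
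and Theorem~\ref{thm:stein}(a) finishes the proof.

(c) Omit the ladder in \eqref{eq:protocol} and keep only the terms with $y_b-x\le nw$.
The Gibbs weight received by $b$ is then at most
$q_b\tr T_{n,y_b-nw}e^{-\bar H_n}\le(1+1/\delta)e^{nw-E_b'}$.
Lemma~\ref{lem:implement} gives an $(nw+o(n),o(n))$-operation $\Psi_n$ with
$\Psi_n(\rho_n)\le\bar\rho_n'$. By the convergence in law above,
$\liminf_n\tr\Psi_n(\rho_n)\ge\Pr[\mathsf f'-\mathsf f<w]$.
\end{proof}

\subsection{Remarks on mixtures, coherence, and translation invariance}

\subsubsection{The three divergence rates do not decide convertibility}

Take three-level spins with on-site energies $0,1,2$, and mix the three product states
in which all spins occupy the same level. Let $\rho$ have weights
$(\frac14,\frac12,\frac14)$ and let $\rho'$ have weights $(\frac38,\frac14,\frac38)$.
Relative to $e^{-H_n}$, both states have min rate $0$, KL rate $1$ and max rate $2$.
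By Theorem~\ref{thm:main}, conversion nevertheless costs work at rate $1$ in each
direction. For $0\le w<1$ the optimal error is $1/8$ in each direction.

\subsubsection{The size of the coherence source}

The source needed for Theorem~\ref{thm:main} depends only on the target. Suppose that
almost every ergodic component of the target has energy variance $O(n)$. We have
$D(\psi_n(t),\psi_n)\le|t|\,(\operatorname{Var}_{\psi_n}H_n')^{1/2}$. The proof of
Theorem~\ref{thm:stein}(b) then gives coherence $o(\alpha_n)$ for every scale with
$\alpha_n/\sqrt n\to\infty$, and a source of range $o(\alpha_n)$ suffices.

For work extraction the target is trivial, so $\chi=0$. We may then use
$\alpha_n=e^{-\sqrt n}$ in the proof of Theorem~\ref{thm:universal}. Thus the optimal
mean work can be extracted from an unknown translation-invariant state with a source
whose energy range tends to zero.

\subsubsection{Systems without translation invariance}

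Theorem~\ref{thm:asymptotic} also applies to inhomogeneous systems. Cut $\Lambda$ into
blocks $\Gamma$ along a cubic grid of spacing $k$.

\begin{proposition}
Let $\rho_n$ and $H_n$ be states and Hamiltonians on $\Lambda$ such that:
\begin{enumerate}
\item $\lim_{k\to\infty}\limsup_nn^{-1}\bigl[\sum_\Gamma S_1(\rho_{n,\Gamma})
 -S_1(\rho_n)\bigr]=0$, where $\rho_{n,\Gamma}$ is the marginal on $\Gamma$;
\item $H_n$ has variance $o(n^2)$ in $\rho_n$, and for each $k$ so does every sum
 $\sum_\Gamma A_{n,\Gamma}$ of uniformly bounded block observables;
\item $S_1(\rho_n\|e^{-H_n})/n$ converges to a finite limit $F$.
\end{enumerate}
Then $X_n/n\to F$ in probability. Any two such sequences are reversibly
interconvertible at work rate $F'-F$.
\end{proposition}

\begin{proof}
Let $\sigma_\Gamma$ be the equal mixture of $\rho_{n,\Gamma}$ and the maximally mixed
state, and put $A=-\sum_\Gamma\ln\sigma_\Gamma$. Its terms are uniformly bounded for
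fixed $k$, and $\tr e^{-A}=1$. Write $S=S_1(\rho_n)$ and fix $\kappa>0$. By (a), for a
suitable $k$ and all large $n$,
\[
 \tr\rho_nA\le\sum_\Gamma\bigl[S_1(\rho_{n,\Gamma})+\ln2\bigr]\le S+\kappa n .
\]
The projector $\{A\le S+2\kappa n\}$ has rank at most $e^{S+2\kappa n}$, and by (b)
its probability tends to $1$. As in \eqref{eq:small},
$\Pr[-\ln p_i>S+3\kappa n]\to0$. With \eqref{eq:UI}, this shows that the positive part
of $-\ln p_i-S$ has mean $o(n)$. Since $-\ln p_i-S$ has mean zero, its absolute value
has mean $o(n)$ too. The energy concentrates by (b), so $X_n/n\to F$. The last claim
follows from Lemma~\ref{lem:sharp} and Theorem~\ref{thm:asymptotic}(b).
\end{proof}

For example, let $\rho_n$ be a high-temperature Gibbs state of a uniformly bounded
finite-range interaction, which may be disordered, and let $H_n$ come from another
such interaction. Then (a) follows by comparing the free energies of $\rho_n$ and
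$\bigotimes_\Gamma\rho_{n,\Gamma}$, as in the thermal area law~\cite{Wolf}. Condition
(b) follows from exponential clustering~\cite{Kliesch}.

\section{Discussion}\label{sec:discussion}

\paragraph*{Thermodynamic potentials without ergodicity.}
At a fixed work cost, the role of the potential is played by the whole quantile
function $Q$. By Theorem~\ref{thm:main}, the best cycle $\rho\to\rho'\to\rho$
dissipates $\sup(Q'-Q)-\inf(Q'-Q)$ per site. The reversible classes are therefore
labeled by the shape of the free energy law, and within each class the KL divergence
rate is the potential. The class of point masses contains the ergodic states and the
thermal state. If only the mean work is counted, Theorem~\ref{thm:universal} merges all
classes into one.

\paragraph*{Open problems.}
Like those of Ref.~\cite{Sagawa}, our protocols use a coherence source and act on the
whole cube at once. We obtain no rate of convergence for general translation-invariant
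states. It would be useful to know how much can be done with local or efficient
operations, and which conversions of interacting systems need no external coherence.
For general sequences whose target has coherence of order $n$,
Theorem~\ref{thm:asymptotic} gives only necessary conditions, and the exact error
remains to be found.

\appendix
\section{Technical lemmas on distribution functions}

\begin{lemma}\label{lem:coupling}
Real random variables $X,X'$ can be coupled so that
$\Pr[X'>X+v]\le\Delta_v(X,X')$. If they are functions of indices $a$ and $b$ with
given laws on finite sets, the coupling can be realized by a joint law of $(a,b)$.
\end{lemma}

\begin{proof}
Let $\theta=\Delta_v(X,X')$ and let $U$ be uniform on $(0,1)$. By \eqref{eq:quantile},
$Q(U)$ and $Q'((U+\theta)\bmod1)$ have the laws of $X$ and $X'$. If $u<1-\theta$ and
$x=Q(u)$, then $\Pr[X'>x+v]\le\Pr[X>x]+\theta\le u+\theta$. So
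$Q'(u+\theta)\le Q(u)+v$, which proves the first claim. For the second, draw $a$ and
$b$ from their conditional laws given the values of $X$ and $X'$.
\end{proof}

\begin{lemma}\label{lem:levy}
The function $w\mapsto\Delta_w(\nu,\nu')$ is right continuous. If $X_n/n$ and $X_n'/n$
converge in law to $\nu$ and $\nu'$, there are $\lambda_n\to0$ such that for all $v$,
\[
 \Delta_{v+2\lambda_n}(\nu,\nu')-2\lambda_n\le\Delta_{nv}(X_n,X_n')
 \le\Delta_{v-2\lambda_n}(\nu,\nu')+2\lambda_n .
\]
\end{lemma}

\begin{proof}
As $\kappa\downarrow0$, $\nu'((x+w+\kappa,\infty))$ increases to $\nu'((x+w,\infty))$.
Exchanging the suprema over $x$ and $\kappa$ gives right continuity. Convergence in
law on $\mathbb R$ is convergence in the L\'evy metric. So there are positive
$\lambda_n\to0$ such that for all $x$,
\[
 \nu((x+\lambda_n,\infty))-\lambda_n\le\Pr[X_n>nx]
 \le\nu((x-\lambda_n,\infty))+\lambda_n,
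\]
and likewise for $X_n'$ and $\nu'$. Insert these bounds in the definition of
$\Delta_{nv}$.
\end{proof}

\end{document}
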